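# Necessary and Sufficient Convergence Conditions for Randomized Borel Algorithms Under Every Borel Limit Set Criterion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Schultz [1971] gave conditions under which all limit points of an algorithm are stationary, and proved them necessary under additional hypotheses. We give conditions, stated in terms of the expected effect of one iteration, which are necessary and sufficient for algorithms that combine random steps with free choices. Convergence may mean any Borel, or even coanalytic, property of the set of limit points. Convergence of the whole sequence to a local minimizer is one example. The conditions also give the exact worst case probability of failure. We assume only that the state space is Polish, that the iterate is a Borel function of the state, and that the permitted transitions and starting distributions form analytic sets. The merit functions are universally measurable and cannot in general be continuous. A randomized Kuhn Tucker algorithm illustrates the theory.

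## 1. Introduction

A convergence theorem usually describes the set of limit points of an algorithm. It may say that all of them are stationary, that one of them is, or that there is only one. Schultz [1971], modifying the work of Zangwill [1969], gave sufficient conditions for the first property. He proved them necessary when the objective is continuous, the iterates lie in a compact set, the stationary points are the global minimizers, and the algorithm stops on reaching one.

Those conditions refer to the entire future of the sequence, and Zangwill's version was criticized for restating the definition (Management Science [1971]). Sufficient conditions on a single iteration were given by Polak [1971] and by Tishyadhigama, Polak and Klessig [1979]. Attouch, Bolte and Svaiter [2013] give sufficient conditions for convergence of the whole sequence, and Robbins and Siegmund [1971] and Li and Milzarek [2022] give sufficient conditions for random methods.

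The closest converse theorems we know come from program verification. Majumdar and Sathiyanarayana [2025] treat termination with countably many states and finitely many choices at each. Kura and Unno [2026] and Abate et al. [2026] treat Markov chains, which have no free choices. Their properties depend on which of finitely many sets are visited infinitely often.

We prove a necessity and sufficiency theorem for general Polish state spaces, infinitely many choices, and every coanalytic property of the limit set. Schultz's four hypotheses are replaced by measurability assumptions. The main device is to approximate a merit function from above by a sequence of merit functions, and to require progress only where the approximation is uniform.

Section 2 states the conditions and section 3 proves them sufficient and necessary. Section 4 determines when one sequence is enough and specializes the result to Schultz's definition. Section 5 treats a Kuhn Tucker algorithm. Section 6 compares our conditions with earlier ones and shows that several simpler forms fail.

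## 2. The Algorithm Model and Notation

We consider algorithms for the problem

(2.1) $\qquad \min f(x),\quad x\in X\subset R^n,$

with a given set $S$ of stationary points. Iterates are regarded as points of a compact metric space $K$. Ordinarily $K=R^n\cup\{\infty\}$, but any $K$ is allowed.

A subset of a Polish space is *analytic* if it is a Borel image of a Borel set, and *coanalytic* if its complement is analytic. Borel sets are both. We write $P(E)$ for the Polish space of probability measures on a Polish space $E$, $\delta_e$ for a point mass, and $\gamma h$ for $\int h\,d\gamma$.

(2.2) **Definition.** An *algorithm* consists of

- a Polish space $E$ of states, and a Borel map $x:E\to K$ giving the current iterate;
- an analytic set $\Gamma\subset E\times P(E)$ whose sections $\Gamma(e)$ are nonempty;
- a nonempty analytic set $M\subset P(E)$ of starting distributions.

(2.3) **Definition.** A *run* is a random sequence $(e_k,\gamma_k)$, $k\ge0$, almost surely in $\Gamma$ and adapted to a completed filtration $(\mathcal F_k)$. The law of $e_0$ must lie in $M$, and the conditional law of $e_{k+1}$ given $\mathcal F_k$ must be $\gamma_k$.

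Thus $\gamma_k$ is chosen freely from $\Gamma(e_k)$, with knowledge of the past, and the next state is drawn from it. A point-to-set map $A$ with Borel graph corresponds to $\Gamma(e)=\{\delta_y\mid y\in A(e)\}$. A terminal state has $\Gamma(e)=\{\delta_e\}$.

Let $\mathcal K$ be the space of nonempty closed subsets of $K$, with the Hausdorff metric. The *limit set* of a sequence in $K$ is the set of its limit points. It belongs to $\mathcal K$ and is a Borel function of the sequence.

(2.4) **Definition.** A *criterion* is a coanalytic set $\mathcal S\subset\mathcal K$. A run *fails* if the limit set of $x(e_k)$ is not in $\mathcal S$. The algorithm is *convergent with risk $q$* if every run fails with probability at most $q$. The criterion is *hereditary* if nonempty closed subsets of its members are members.

For Borel $S\subset R^n$, the following requirements on the limit set $F$ are criteria.

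(a) $F\subset S\cup\{\infty\}$. This is Schultz's definition.

(b) $F$ is a single point of $S$.

(c) $F$ meets $S$, where $S$ is closed.

The first two are hereditary. In them $S$ need not be closed, so it may be the set of local minimizers of a continuous function on a closed set.

Let $Z=(Z_1,Z_2,\dots)$ be a nonincreasing sequence of universally measurable functions from $E$ to $[0,1]$. Put
$$Z_\infty=\lim_m Z_m,\qquad \Delta Z(e,\gamma)=Z_\infty(e)-\gamma Z_\infty .$$
A sequence $(e_j,\gamma_j)$ in $\Gamma$ *stalls* $Z$ if $\Delta Z(e_j,\gamma_j)\to0$ and $Z_m(e_j)$ converges as $j\to\infty$, uniformly in $m$.

Our conditions concern a universally measurable $G:E\to[0,1]$, countably many such sequences $Z^i$, and open sets $O^i\subset K$.

(2.5) $\gamma G\le G(e)$ for all $(e,\gamma)\in\Gamma$, and $\mu G\le q$ for all $\mu\in M$.

(2.6) $\gamma Z^i_m\le Z^i_m(e)$ for all $m$, whenever $(e,\gamma)\in\Gamma$ and $x(e)\in O^i$.

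(2.7) Let $(e_j,\gamma_j)$ be any sequence in $\Gamma$ with $\limsup G(e_j)<1$, and let $F$ be the limit set of $x(e_j)$. If the sequence stalls every $Z^i$ for which $F\subset O^i$, then $F\in\mathcal S$.

We call $Z^i$ a *merit sequence on $O^i$* when 2.6 holds. The inequality then holds for $m=\infty$ also.

In 2.7 the state $e_{j+1}$ need have no connection with $e_j$. As in the definition of a closed map, the sequence only tests the behavior of a single iteration. If $q=0$ and $M$ contains all point masses, then $G=0$ and may be ignored.

(2.8) **Remark.** The convergence of $Z_m(e_j)$ is uniform in $m$ if and only if it holds for each $m$ and
$$\lim_m\ \sup_j\,(Z_m-Z_\infty)(e_j)=0 .$$
Indeed, the members of a compact subset of the Banach space of convergent sequences approach their limits uniformly. Conversely, if the supremum is below $\varepsilon$ for $m=r$, then $Z_m(e_j)$ is within $\varepsilon$ of $Z_r(e_j)$ for all $m\ge r$ and all $j$. In this situation the limits in $j$ and $m$ may be interchanged.

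## 3. Convergence Theorems

Throughout this section the algorithm is as in 2.2, the criterion is as in 2.4, and $0\le q\le1$.

(3.1) **Theorem (Sufficiency).** If 2.5 - 2.7 hold, the algorithm is convergent with risk $q$.

Proof: Take a run and let $L$ be its limit set. We first show that 2.6 implies

(3.2) almost surely, the run stalls every $Z^i$ for which $L\subset O^i$.

Fix $i$ and an integer $l$. Let $\tau$ be the first $k\ge l$ with $x(e_k)\notin O^i$. For $1\le m\le\infty$ the process
$$Y^m_k=Z^i_m(e_{\min(k,\tau)}),\qquad k\ge l,$$
is a bounded supermartingale. It has an almost sure limit $c_m$, and $c_\infty\le\inf_{m<\infty}c_m$.

In the inequality $\mathbb E\,c_m\le \mathbb E\,Y^m_k$, let $m\to\infty$ and then $k\to\infty$. This gives $\mathbb E\inf_{m<\infty} c_m\le\mathbb E\,c_\infty$. Hence $c_m\downarrow c_\infty$ almost surely.

For $m\ge r$ we have $Y^\infty_k\le Y^m_k\le Y^r_k$ and $c_\infty\le c_m\le c_r$. Therefore
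$$\limsup_k\ \sup_m|Y^m_k-c_m|\le c_r-c_\infty$$
for every $r$, and the convergence is uniform in $m$.

The terms $\Delta Z^i(e_k,\gamma_k)$, $l\le k<\tau$, are nonnegative and their sum has expectation at most 1. Thus the run stalls $Z^i$ almost surely on the event $\tau=\infty$. If $L\subset O^i$, compactness of $K$ gives $\tau=\infty$ for some $l$. There are countably many pairs $(i,l)$, so 3.2 follows.

By 2.5, $G(e_k)$ converges almost surely to a limit of expectation at most $q$. By 3.2 and 2.7, apart from a null set the run can fail only when this limit equals 1. That has probability at most $q$. Q.E.D.

(3.3) **Theorem (Necessity).** If the algorithm is convergent with risk $q$, there exist $G$, $Z^i$ and $O^i$ satisfying 2.5 - 2.7. If $\mathcal S$ is hereditary, one can take every $O^i=K$.

Consequently the worst case probability of failure is the least $q$ for which the conditions can be met.

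The proof adapts the transfinite iteration used for gambling problems by Dubins, Maitra, Purves and Sudderth [1989]. The use of ordinal ranks on partial witnesses of failure is familiar from deterministic program verification (Vardi [1991], Klarlund [1994]).

Call $h:E\to[0,1]$ *upper analytic* if every set $\{h>t\}$ is analytic, and put $\Gamma h(e)=\sup_{\gamma\in\Gamma(e)}\gamma h$. We use four standard facts.

(F1) Analytic sets are universally measurable. They are preserved by countable unions, countable intersections, and Borel images and preimages. If $A$ is analytic, so is the set of probability measures $\eta$ with $\eta(A)=1$ (Bertsekas and Shreve [1978], section 7.6).

(F2) If $h$ is upper analytic, so is $\Gamma h$. For each $\varepsilon>0$ there is a universally measurable choice $\gamma_e\in\Gamma(e)$ with $\gamma_eh\ge\Gamma h(e)-\varepsilon$ (ibid., Propositions 7.47, 7.48, 7.50).

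(F3) An analytic subset of $\mathbb N^{\mathbb N}\times\mathbb N^{\mathbb N}$ is the projection of the set of infinite branches of a tree of finite sequences in $\mathbb N^3$ (Kechris [1995], section 25).

(F4) If an analytic relation $\prec$ on a Polish space has no infinite descending sequence, then its rank function $\rho(y)=\sup\{\rho(y')+1\mid y'\prec y\}$ is bounded by a countable ordinal (ibid., Theorem 31.1).

We first describe failure by a tree.

(3.4) **Lemma.** There is a countable tree $T$ with root $\emptyset$, and open sets $U_u,O_u\subset K$ for $u\in T$, with the following properties.

(a) $O_\emptyset=K$, and $O_v\subset O_u$ when $v$ is a child of $u$.

(b) For each $F\in\mathcal K\setminus\mathcal S$ there is an infinite branch $u_0=\emptyset,u_1,\dots$ with $F\subset O_{u_i}$ and $F\cap U_{u_i}\ne\emptyset$ for all $i$.

(c) Let $(u_i)$ be an infinite branch, let $(x_k)$ be a sequence in $K$, and let $k_1<k_2<\cdots$. Suppose that for each $i\ge1$ we have $x_{k_i}\in U_{u_i}$, and $x_k\in O_{u_i}$ for all large $k$. Then the limit set $L$ of $(x_k)$ is not in $\mathcal S$.

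If $\mathcal S$ is hereditary, one can take every $O_u=K$.

Proof: Let $B_1,B_2,\dots$ be a base for $K$ closed under finite unions. Say that a pair $(a,b)$ of integer sequences *describes* $F$ if

- the values of $a$ are exactly the $n$ with $B_n\cap F\neq\emptyset$, each taken infinitely often, and
- the values of $b$ are exactly the $n$ with $F\subset B_n$.

This relation is Borel, and every $F\in\mathcal K$ has a description. The descriptions of sets outside $\mathcal S$ therefore form an analytic set. Let $T$ be a tree for it as in F3, with $T=\{\emptyset\}$ if the set is empty. Put $U_\emptyset=O_\emptyset=K$. For a node $u=((a_r,b_r,w_r))_{r=1}^i$ put
$$U_u=B_{a_i},\qquad O_u=B_{b_1}\cap\dots\cap B_{b_i}.$$
Then (a) and (b) hold.

In (c) the branch describes some $F\notin\mathcal S$. Each basic set meeting $F$ is visited infinitely often, so $F\subset L$. Also $L$ lies in the closure of each $B_n$ containing $F$, and these closures have intersection $F$. Hence $L=F$.

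For hereditary $\mathcal S$ the inclusion $F\subset L$ already gives $L\notin\mathcal S$, so each $O_u$ may be replaced by $K$. Q.E.D.

We next define functions $V_{u,\alpha}:E\to[0,1]$ for $u\in T$ and countable ordinals $\alpha$. Let $V_{u,0}=1$. At a limit ordinal let $V_{u,\alpha}=\inf_{\beta<\alpha}V_{u,\beta}$.

Given the functions at level $\alpha$, let $R_{u,0}=0$. Let $R_{u,j+1}(e)=0$ if $x(e)\notin O_u$, and otherwise let

(3.5) $\qquad R_{u,j+1}(e)=\sup\big(\{\Gamma R_{u,j}(e)\}\cup\{\Gamma V_{v,\alpha}(e)\mid v\text{ a child of }u,\ x(e)\in U_v\}\big).$

These functions increase with $j$, and we set $V_{u,\alpha+1}=\lim_jR_{u,j}$. All of them are upper analytic by F1 and F2.

The passage from level $\alpha$ to level $\alpha+1$ preserves order. By induction, $V_{u,\alpha}$ is therefore nonincreasing in $\alpha$. (At a limit $\alpha$, use $V_{u,\alpha+1}\le V_{u,\beta+1}\le V_{u,\beta}$ for all $\beta<\alpha$.) For $(e,\gamma)\in\Gamma$ we have

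(3.6) $\qquad\gamma V_{u,\alpha}\le V_{u,\alpha}(e)\quad$ if $x(e)\in O_u$,

(3.7) $\qquad\gamma V_{v,\alpha}\le V_{u,\alpha+1}(e)\quad$ if $v$ is a child of $u$ and $x(e)\in O_u\cap U_v$.

At successor ordinals 3.6 follows from 3.5 by monotone convergence, and it is preserved by infima. Inequality 3.7 is immediate from 3.5.

(3.8) **Lemma.** If the algorithm is convergent with risk $q$, there is a countable ordinal $\lambda$ such that $\mu V_{\emptyset,\lambda}\le q$ for all $\mu\in M$.

Proof: We attach to the state a mark in the discrete set $T^*=T\cup\{\dagger\}$. Let $T_n$ be the set of nodes of length $n$.

A *move* is a tuple $(e,u,\gamma,v,s)$, with old mark $u$ and new mark $v$, of one of two kinds. A *pause* has $s=0$, $\gamma=\delta_e$ and $v=u$. An *active move* has $s=1$ and $(e,\gamma)\in\Gamma$, and satisfies one of the following:

- $v=\dagger$;
- $v=u\in T$ and $x(e)\in O_u$;
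- $v$ is a child of $u\in T$ and $x(e)\in O_u\cap U_v$.

A *link* from $\nu$ to $\nu'$ in $P(E\times T^*)$ is a probability measure $\eta$ on moves whose $(e,u)$ marginal is $\nu$ and for which $\nu'=\int\gamma\otimes\delta_v\,d\eta$. Write $\nu\Rightarrow\nu'$ if a nonempty finite chain of links leads from $\nu$ to $\nu'$ and its first link gives no mass to pauses.

Let $\mathcal N$ consist of the measures $\mu\otimes\delta_\emptyset$, $\mu\in M$, and all measures reached from them by $\Rightarrow$. By F1, both $\Rightarrow$ and $\mathcal N$ are analytic.

Fix a rational $p>q$, and define an analytic relation by
$$(\nu',n+1)\prec(\nu,n)\quad\text{if}\quad \nu\in\mathcal N,\quad\nu\Rightarrow\nu',\quad\nu'(E\times T_{n+1})>p .$$

*Step 1. There is no infinite descending sequence.* Such a sequence would give an infinite chain of links starting at some $\mu\otimes\delta_\emptyset$, with infinitely many links free of pauses. Disintegrate each link with respect to $(e,u)$. The Ionescu Tulcea theorem then gives a process of moves, with the links as its successive laws, in which $e_{t+1}$ is drawn from $\gamma_t$ and $u_{t+1}=v_t$.

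The times $\sigma_0<\sigma_1<\cdots$ of the active moves are almost surely finite stopping times. Pauses leave the state unchanged, so $e_{\sigma_0}=e_0$ and $e_{\sigma_{k+1}}=e_{\sigma_k+1}$. Hence $(e_{\sigma_k},\gamma_{\sigma_k})$ is a run for the filtration at these times.

For each large $n$, the mark reaches $T_n$ with probability greater than $p$. With probability at least $p$ it does so for infinitely many $n$. Since $\dagger$ is absorbing, on this event the mark is never $\dagger$ and climbs an infinite branch. The rules for active moves and 3.4(a) give the hypotheses of 3.4(c). The run thus fails with probability at least $p>q$, a contradiction.

By F4 the rank function $\rho$ of $\prec$ is everywhere less than some countable ordinal $\lambda_p$.

*Step 2. If $\nu\in\mathcal N$ gives no mass to nodes longer than $n$, and*
$$\int_{E\times T_n}V_{u,\alpha}(e)\,d\nu>p,$$
*then $\rho(\nu,n)\ge\alpha$.*

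We use induction on $\alpha$. The case $\alpha=0$ is trivial, and the limit case follows from monotonicity in $\alpha$. Suppose the statement holds for $\alpha$ and the hypothesis holds for $\alpha+1$. Choose $r\ge1$ and $\varepsilon>0$ such that
$$\int_{E\times T_n}R_{u,r}(e)\,d\nu>p+r\varepsilon .$$
Define $J_j(e,u)$ to be $R_{u,j}(e)$ for $u\in T_n$, to be $V_{u,\alpha}(e)$ for $u\in T_{n+1}$, and to be zero otherwise. From each $(e,u)$ we select a move with
$$\gamma J_j(\cdot,v)\ge J_{j+1}(e,u)-\varepsilon$$
as follows.

- If $u\in T_{n+1}$, pause.
- If $u\in T_n$ and $x(e)\in O_u$, take the first alternative in 3.5, in a fixed enumeration, that is within $\varepsilon/2$ of the supremum. This determines $v$, which is $u$ or a child of $u$. Choose $\gamma$ by F2 with error $\varepsilon/2$.
- In all other cases $J_{j+1}(e,u)=0$. Make an active move with $v=\dagger$, using any selection from F2.

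These selections are universally measurable, so they define a link from any given measure. Apply them for $j=r-1,\dots,0$, starting at $\nu$. The first link has no pauses because $\nu(E\times T_{n+1})=0$.

We obtain $\nu\Rightarrow\nu'$, where $\nu'$ gives no mass to nodes longer than $n+1$ and
$$\int_{E\times T_{n+1}}V_{u,\alpha}(e)\,d\nu'=\int J_0\,d\nu'>p .$$
Hence $(\nu',n+1)\prec(\nu,n)$, and $\rho(\nu',n+1)\ge\alpha$ by induction. Thus $\rho(\nu,n)\ge\alpha+1$.

Taking $\nu=\mu\otimes\delta_\emptyset$ and $n=0$ in Step 2 shows that $\mu V_{\emptyset,\lambda_p}\le p$. Let $\lambda$ be the supremum of $\lambda_p$ over the rationals $p>q$. Q.E.D.

Proof of Theorem 3.3: Let $G=V_{\emptyset,\lambda}$. For a limit ordinal $\alpha\le\lambda$, choose ordinals $\alpha(m)<\alpha$ increasing to $\alpha$. For other $\alpha\le\lambda$, put $\alpha(m)=\alpha$. Define the countable family
$$Z^{u,\alpha}_m=V_{u,\alpha(m)},\qquad O^{u,\alpha}=O_u\qquad(u\in T,\ \alpha\le\lambda).$$
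Then $Z^{u,\alpha}_\infty=V_{u,\alpha}$. Conditions 2.5 and 2.6 follow from 3.6 and Lemma 3.8.

Suppose a sequence $(e_j,\gamma_j)$ violates 2.7, with limit set $F\notin\mathcal S$. Take the branch $(u_i)$ given by 3.4(b). The sequence stalls every $Z^{u_i,\alpha}$. By 2.8 the limits
$$c(i,\alpha)=\lim_jV_{u_i,\alpha}(e_j)$$
exist, and

(3.9) $\qquad c(i,\alpha)=\lim_m c(i,\alpha(m)).$

The open set $O_{u_i}\cap U_{u_{i+1}}$ meets $F$, so it contains $x(e_j)$ for infinitely many $j$. For these $j$ and for $\alpha<\lambda$, inequality 3.7 gives
$$V_{u_i,\alpha+1}(e_j)\ge V_{u_{i+1},\alpha}(e_j)-\Delta Z^{u_{i+1},\alpha}(e_j,\gamma_j).$$
In the limit,

(3.10) $\qquad c(i,\alpha+1)\ge c(i+1,\alpha).$

Suppose $c(i,\alpha)<1$ for some $\alpha\le\lambda$, and let $\alpha_i$ be the least such ordinal. It is not zero, and by 3.9 it is not a limit. Hence $\alpha_i=\beta+1$, and 3.10 gives $c(i+1,\beta)<1$. So $\alpha_{i+1}$ exists and is less than $\alpha_i$.

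Now $\alpha_0$ exists, because $c(0,\lambda)=\lim G(e_j)<1$. We obtain an infinite decreasing sequence of ordinals, which is impossible. Thus 2.7 holds. The statement about hereditary criteria follows from Lemma 3.4. Q.E.D.

## 4. Conditions With One Merit Sequence

(4.1) **Theorem.** If $\mathcal S$ is a hereditary criterion, an algorithm is convergent with risk $q$ if and only if 2.5 - 2.7 can be met with a single merit sequence on $K$. If $\mathcal S$ is not hereditary, some deterministic algorithm is convergent with risk 0 but cannot meet these conditions with $q=0$ and every $O^i=K$.

Proof: Sufficiency is Theorem 3.1. For necessity, take the merit sequences $Z^1,Z^2,\dots$ on $K$ from Theorem 3.3, with repetitions if needed. List all their terms as $h_1,h_2,\dots$. Put $Y_m=\sum_i2^{-i}Z^i_m$ and
$$Z_{2m-1}=\tfrac12\Big(Y_m+\sum_{l\ge m}2^{-l}h_l\Big),\qquad Z_{2m}=\tfrac12\Big(Y_m+\sum_{l>m}2^{-l}h_l\Big).$$
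This is a merit sequence on $K$ with $Z_\infty=\frac12\sum_i2^{-i}Z^i_\infty$. Moreover
$$h_m=2^{m+1}(Z_{2m-1}-Z_{2m}),\qquad 0\le\Delta Z^i\le2^{i+1}\Delta Z,$$
$$0\le Z^i_m-Z^i_\infty\le2^{i+1}(Z_{2m}-Z_\infty).$$
By 2.8, a sequence that stalls $Z$ stalls every $Z^i$. Hence $Z$ alone satisfies 2.7.

Now let $F'\subset F$ in $\mathcal K$, with $F\in\mathcal S$ and $F'\notin\mathcal S$. Choose a sequence $x(0),x(1),\dots$ with limit set $F$, having a subsequence with limit set $F'$. Let the algorithm start at state 0 and move from $k$ to $k+1$. Condition 2.5 with $q=0$ forces $G=0$. By 3.2 the run stalls every merit sequence on $K$. So does the subsequence, which violates 2.7. Q.E.D.

For example, let $S$ be Borel and let every starting state be allowed. Then the iterates of every run converge almost surely to a point of $S$ if and only if there is a merit sequence on $K$ such that $x(e_j)$ converges to a point of $S$ along every sequence that stalls it.

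For Schultz's definition the condition becomes a requirement of definite progress near nonstationary points. In the next two theorems $S$ is any coanalytic subset of $K$ and the criterion is $F\subset S$. To permit unbounded iterates, include $\infty$ in $S$.

(4.2) **Theorem.** For this criterion, an algorithm is convergent with risk $q$ if and only if there are a function $G$ satisfying 2.5 and a merit sequence $Z$ on $K$ such that

(4.3) if $(e_j,\gamma_j)\in\Gamma$, $x(e_j)\to\bar x\notin S$, $\limsup G(e_j)<1$, and $Z_m\to Z_\infty$ uniformly on $\{e_j\}$, then $\liminf\Delta Z(e_j,\gamma_j)>0$.

Proof: By Theorem 4.1 it is enough to show that 4.3 and 2.7 are equivalent for $Z$. A sequence violating 4.3 has a subsequence along which $\Delta Z\to0$ and every $Z_m(e_j)$ converges. By 2.8 this subsequence stalls $Z$, and its limit set is $\{\bar x\}$. It therefore violates 2.7.

Conversely, a sequence violating 2.7 has a subsequence whose iterates tend to a point outside $S$. By 2.8 that subsequence violates 4.3. Q.E.D.

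Remark: Rates of convergence are included by changing what is observed. Suppose the state contains the iteration number $k$, and observe $k\,(f(x_k)-\min f)$ in $K=[0,\infty]$. Then $S=[0,\infty)$ expresses the rate $O(1/k)$, with a random constant. If the state contains the whole history, observe $(x_0,\dots,x_k,x_k,\dots)$ in $K^{\mathbb N}$. These observations tend to the sequence itself, so Theorem 4.2 then covers every coanalytic property of the sequence of iterates.

In the absence of free choices, one function can replace the sequence.

(4.4) **Theorem.** Let $W:E\to[0,\infty]$ be universally measurable and finite almost everywhere for each $\mu\in M$. Suppose that $\gamma W\le W(e)$ on $\Gamma$, and that

(4.5) if $(e_j,\gamma_j)\in\Gamma$, $x(e_j)\to\bar x\notin S$ and $\sup W(e_j)<\infty$, then $\liminf\,(W(e_j)-\gamma_jW)>0$.

Then the algorithm is convergent with risk 0. Conversely, if it is convergent with risk 0, and $M$ and every $\Gamma(e)$ have only one element, then such a $W$ exists.

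Proof: Let $G$ be the indicator of $\{W=\infty\}$, which satisfies 2.5 with $q=0$. Put $\phi(t)=t/(1+t)$, with $\phi(\infty)=1$, and
$$Z_m=\tfrac12\big(\phi(W)+\min(1,W/m)\big).$$
This is a merit sequence by Jensen's inequality, and $Z_\infty=\frac12(\phi(W)+G)$. Under the hypotheses of 4.3, $W(e_j)$ is eventually bounded by some $c<\infty$. Then
$$2\Delta Z(e_j,\gamma_j)\ge\phi(W(e_j))-\phi(\gamma_jW)\ge\frac{W(e_j)-\gamma_jW}{(1+c)^2},$$
so 4.5 gives 4.3.

For the converse, a map with analytic graph is Borel, so the algorithm is a Markov chain with a Borel kernel and a starting law $\mu$. Take $G$ and $Z$ from Theorem 4.2. By 3.2, 2.8 and bounded convergence, there are integers $m(l)$ such that the functions
$$D_l(e)=\mathbb E\big[\sup_k\,(Z_{m(l)}-Z_\infty)(e_k)\ \big|\ e_0=e\big]$$
satisfy $\mu D_l\le4^{-l}$. They are universally measurable, and the Markov property gives $\gamma D_l\le D_l(e)$.

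Using a summation device like that of Mertens, Samuel-Cahn and Zamir [1978], put $W=Z_\infty+\sum_l2^lD_l$ where $G=0$, and $W=\infty$ elsewhere. By 2.5 with $q=0$, we have $\mu W<\infty$ and $\gamma W\le W(e)$. Where $W\le c$,
$$G=0,\qquad Z_{m(l)}-Z_\infty\le c\,2^{-l},\qquad W-\gamma W\ge\Delta Z.$$
Thus 4.3 gives 4.5. Q.E.D.

## 5. A Randomized Kuhn Tucker Algorithm

Let $X=\{x\mid n_ix\le b_i,\ i=1,\dots,N\}$ be nonempty and compact, with $\|n_i\|=1$. Let $f$ be continuously differentiable. We do not assume that $f$ is convex. Put
$$I(x,\varepsilon)=\{i\mid n_ix-b_i\ge-\varepsilon\},$$
and let $v(x,\varepsilon)$ be the point of least norm in $\nabla f(x)+\operatorname{cone}\{n_i\mid i\in I(x,\varepsilon)\}$. The Kuhn Tucker points form the set $S=\{x\in X\mid v(x,0)=0\}$.

By a theorem of Rosen [1965] (Theorem 5.16 in Schultz [1971]), the vector $v=v(x,\varepsilon)$ satisfies

(5.1) $\qquad n_iv\ge0$ for $i\in I(x,\varepsilon)$, and $\nabla f(x)v=\|v\|^2$.

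An *$\varepsilon$-step* replaces $x$ by a minimizer $x'$ of $f$ on $X\cap\{x-tv\mid t\ge0\}$, selected by a fixed Borel rule. Steps with $\varepsilon=0$ alone can jam (Wolfe [1972]). Schultz prevents this by running a halving loop for $\varepsilon$ at every iteration. We omit the loop and use a positive tolerance only occasionally.

Fix a distribution $\pi$ on $(0,\infty)$ with $\pi(0,t]>0$ for every $t>0$. The state is $(x,r)$, where $x\in X$ and $r$ is a nonnegative integer.

THE ALGORITHM

Step 1. If $r\ge1$, take a 0-step, replace $r$ by $r-1$, and repeat Step 1. Otherwise go to Step 2.

Step 2. Draw $\varepsilon$ from $\pi$ and take an $\varepsilon$-step. Choose any new value of $r$ and return to Step 1.

Thus $\Gamma(x,0)$ consists of all laws for $(x',r')$ with the prescribed first marginal. Step 2 can be confined to any preassigned infinite set of iterations, like the set $P$ of Topkis and Veinott [1967].

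(5.2) **Theorem.** For every run, almost surely all limit points are Kuhn Tucker points.

Proof: Fix $z\in X\setminus S$ and put $\sigma=\|v(z,0)\|/2$. Choose $\rho>0$ so that, for points of $X$,

- $\|\nabla f(y)-\nabla f(z)\|\le\sigma/4$ when $\|y-z\|\le3\rho$;
- $I(x,\varepsilon)\subset I(z,0)$ when $\|x-z\|\le2\rho$ and $0\le\varepsilon\le\rho$.

For such $x$ and $\varepsilon$ we have $\|v\|\ge\sigma$. By 5.1 the slope of $f$ in the direction $-v/\|v\|$ is at most $-\sigma/2$ at feasible points within $\rho$ of $x$. Also by 5.1, the feasible part of the ray has length at least $\varepsilon$. Therefore

(5.3) $\qquad f(x)-f(x')\ge\frac\sigma2\min\big(\rho,\ \max(\varepsilon,\|x'-x\|)\big).$

Du and Zhang [1989] use slope estimates of this kind for gradient projection.

Put
$$\theta(x)=\max\big(0,\min(1,\,2-\|x-z\|/\rho)\big),\qquad \delta=\frac\sigma2\int_{(0,\rho]}\varepsilon\,d\pi,\qquad C=\max\Big(\frac2{\sigma\rho},\frac2\delta\Big).$$
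No step increases $f$. Hence 5.3 gives, for every $x\in X$,
$$C(f(x)-f(x'))\ge\max(0,\theta(x)-\theta(x'))\quad\text{in Step 1},$$
$$C\,\mathbb E(f(x)-f(x'))\ge2\theta(x)\quad\text{in Step 2}.$$
Let $1\ge a_0\ge a_1\ge\dots\ge0$ and $h(x,r)=Cf(x)-a_r\theta(x)$. By these inequalities the expected decrease of $h$ is at least $(a_{r-1}-a_r)\theta(x)$ when $r\ge1$, and at least $\theta(x)$ when $r=0$.

Let $Z_m$ be the function $h$ obtained from
$$a_r=(1+2^{-r})/2\ \ (r\le m),\qquad a_r=0\ \ (r>m),$$
rescaled into $[0,1]$ by an increasing affine map independent of $m$. Then $Z$ is a merit sequence on $K$.

Suppose $x_j\to\bar x$ with $\|\bar x-z\|<\rho$, so that $\theta(x_j)=1$ for large $j$. Uniform convergence of $Z_m$ on $\{(x_j,r_j)\}$ forces $r_j$ to be bounded. The decrease $\Delta Z$ is then eventually bounded away from zero.

Theorem 4.2, with $G=0$ and the complement of this open ball in place of $S$, shows that almost surely the ball contains no limit point. Countably many such balls cover $X\setminus S$. Q.E.D.

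## 6. Relation To Other Convergence Conditions

Polak [1971] requires a cost $c$ to decrease by a locally uniform amount near each nonstationary point. If $c$ is bounded below and never increases, then $W=c-\inf c$ satisfies 4.5. The following example shows why a sequence of functions is needed once free choices are allowed.

(6.1) **Example.** The states are $*,0,1,2,\dots$. The algorithm starts at $*$, moves to any integer, and counts down to the terminal state 0. Let $x(0)\in S$, and let all other states have the same iterate $\bar x\notin S$. Every run terminates in $S$.

A function $h$ that never increases and is finite at $*$ satisfies $h(0)\le h(1)\le\dots\le h(*)$. Along $e_j=j$ it converges, and its decrease tends to zero. Hence 4.5 cannot hold. Nor can 2.5 - 2.7 hold with $q=0$ if every $Z^i_m$ is independent of $m$.

Schultz uses a continuous merit function, and under his additional hypotheses it can be $f$ itself. Continuity cannot be retained in our conditions.

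(6.2) **Example.** Let $E=K$ be the circle obtained by identifying the ends of $[0,1]$. Let the iteration be $t\mapsto t^2$, with any starting point, and let $S=\{0\}$. Every run converges to 0.

Each orbit also tends to 0 backward in time. A continuous function that never increases is therefore constant. If all $Z^i_m$ are continuous, a sequence of states with limit set $K$ stalls every $Z^i$ with $O^i=K$. So 2.5 - 2.7 cannot hold with $q=0$.

The main requirement of Tishyadhigama, Polak and Klessig [1979] is that, if $x_j\to\bar x\notin S$ and $c(x_j)\to c^*$, then for some $j$ every successor of $x_j$ has cost below $c^*$. For a random algorithm one might replace the cost of the successor by its expectation. The resulting condition is not sufficient.

(6.3) **Example.** From state $n\ge1$, move to $n+1$ with probability $1-2^{-n}$, and otherwise to the terminal state 0. Take the iterates as in 6.1 and let $c(n)=1-2^{-n}$.

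The expected next cost is less than $c(n)$ for $n\ge1$. If $c(n_j)\to c^*$, then $c(n_j)\le c^*$ for all large $j$. Thus the modified condition holds. Yet the run from state 1 fails with probability $\prod_{n\ge1}(1-2^{-n})>0$.

Finally, a merit sequence can be read as the tail of a distribution on the extended integers. In this respect it resembles the distribution-valued supermartingales which Kura and Unno [2026] prove complete for almost sure $\omega$-regular properties of Markov chains. The scalar certificates of Abate et al. [2026] are complete for those properties on countable chains, and give failure probabilities to within any positive error. The acceptance conditions in both papers correspond to finite $K$ in our model.

Maitra, Purves and Sudderth [1992] do allow free choices and arbitrary analytic events. They express the worst case probability as an infimum over stopping times, which depend on the whole history. Theorem 3.3 shows that, for events determined by the limit set, the exact value is certified by functions of the current state alone.

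## BIBLIOGRAPHY

1. Abate, A., Giacobbe, M., Ichtchenko, S., Roy, D. [2026] Complete ω-Regular Supermartingale Certificates, arXiv:2605.21134.

2. Attouch, H., Bolte, J., Svaiter, B. F. [2013] Convergence of Descent Methods for Semi-Algebraic and Tame Problems, Math. Programming, 137, 91-129.

3. Bertsekas, D. P., Shreve, S. E. [1978] Stochastic Optimal Control: The Discrete Time Case, Academic Press, New York.

4. Du, D.-Z., Zhang, X.-S. [1989] Global Convergence of Rosen's Gradient Projection Method, Math. Programming, 44, 357-366.

5. Dubins, L., Maitra, A., Purves, R., Sudderth, W. [1989] Measurable, Nonleavable Gambling Problems, Israel J. Math., 67, 257-271.

6. Kechris, A. S. [1995] Classical Descriptive Set Theory, Springer, New York.

7. Klarlund, N. [1994] The Limit View of Infinite Computations, in CONCUR '94, Lecture Notes in Computer Science 836, Springer.

8. Kura, S., Unno, H. [2026] A Hierarchy of Supermartingales for ω-Regular Verification, Proc. ACM Program. Lang., 10 (PLDI), Article 179.

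9. Li, X., Milzarek, A. [2022] A Unified Convergence Theorem for Stochastic Optimization Methods, arXiv:2206.03907.

10. Maitra, A., Purves, R., Sudderth, W. [1992] A Capacitability Theorem in Measurable Gambling Theory, Trans. Amer. Math. Soc., 333, 221-249.

11. Majumdar, R., Sathiyanarayana, V. R. [2025] Sound and Complete Proof Rules for Probabilistic Termination, Proc. ACM Program. Lang., 9 (POPL); arXiv:2404.19724.

12. Management Science [1971] Communication to the Editor: On Zangwill's Necessary and Sufficient Conditions for Convergence, 18, 111.

13. Mertens, J.-F., Samuel-Cahn, E., Zamir, S. [1978] Necessary and Sufficient Conditions for Recurrence and Transience of Markov Chains, in Terms of Inequalities, J. Appl. Probab., 15, 848-851.

14. Polak, E. [1971] Computational Methods in Optimization: A Unified Approach, Academic Press, New York.

15. Robbins, H., Siegmund, D. [1971] A Convergence Theorem for Non Negative Almost Supermartingales and Some Applications, in Optimizing Methods in Statistics, Academic Press, 233-257.

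16. Rosen, J. B. [1965] Gradient Projection as a Least Squares Solution of Kuhn Tucker Conditions, Memorandum, University of Wisconsin.

17. Schultz, H. K. [1971] General Convergence Conditions in Nonlinear Programming and a Kuhn-Tucker Algorithm, Computer Sciences Technical Report #140, University of Wisconsin.

18. Tishyadhigama, S., Polak, E., Klessig, R. [1979] A Comparative Study of Several General Convergence Conditions for Algorithms Modeled by Point-to-Set Maps, Math. Programming Study, 10, 172-190.

19. Topkis, D. M., Veinott, A. F., Jr. [1967] On the Convergence of Some Feasible Direction Algorithms for Nonlinear Programming, SIAM J. Control, 5, 268-279.

20. Vardi, M. Y. [1991] Verification of Concurrent Programs: The Automata-Theoretic Framework, Ann. Pure Appl. Logic, 51, 79-98.

21. Wolfe, P. [1972] On the Convergence of Gradient Methods Under Constraint, IBM J. Res. Develop., 16, 407-411.

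22. Zangwill, W. I. [1969] Convergence Conditions for Nonlinear Programming Algorithms, Management Science, 16, 1-13.
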